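# Trajectory matching over long horizons: how the graph sets the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural graphical models in continuous time are trained by fitting one ODE trajectory to one noisy time series. We ask how much noise such a trajectory can absorb as the horizon $T$ grows, when the network may have any size and only its Lipschitz constant and its graph are constrained. Directed graphs fall into three classes. For an acyclic graph of depth $\ell$, the minimax squared error for the trajectory has exact order $T^{-(2/3)2^{-\ell}}$, so each layer halves the exponent. If all feedback consists of 2-cycles that cannot reach one another, the error decays only polylogarithmically, with exact order $\log\log T/\log T$ in the plane. For every other graph no estimator is uniformly consistent. Least squares attains all our upper bounds. We also show that penalized trajectory matching selects spurious feedback loops on stationary Gaussian data.

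## 1 Introduction

Our subject is the statistical price of an edge in a dynamical system. Bellot, Branson and van der Schaar (2022) learn a graph from observations $Y_1,\dots,Y_n$ by solving

$$\text{minimize}\quad \mathcal R_n(x)=\frac1n\sum_{i=1}^n\|Y_i-x(t_i)\|_2^2\quad\text{subject to}\quad \dot x=f(x)\ \text{ on }[0,T],\tag{1}$$

over neural networks $f$ under a group lasso constraint. There is an edge $i\to j$ when $f_j$ depends on $x_i$. Their analysis lets $T$ grow and uses a generalization bound that is the same for every graph. Its proof treats the risk as Lipschitz in the weights, with a constant independent of $T$. Three features of the problem call for a closer look.

- Perturbations of $f$ can grow exponentially in time. Counting weights then gives a complexity of order $T$, as large as the sample.
- The group lasso controls slopes rather than size. If the later layers have bounded norm, it bounds the Lipschitz constant of $f$ at any width.
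- The graph restricts the motion. An isolated process is monotone, a planar orbit cannot cross itself, and three processes can be chaotic.

We therefore ask: *for which graphs does (1) generalize over long horizons, and how fast?*

**Contributions.** Theorem 1 assigns every directed graph to one of three regimes. It gives sharp rates for all acyclic graphs and for planar feedback. In the acyclic case the exponent depends only on depth, and not on the dimension or the number of parents.

A second result concerns structure learning. Corollary 1 shows that the ability of feedback loops to fit noise makes penalized versions of (1) select them.

## 2 Related work

The closest work is McGoff and Nobel (2020). They prove consistency of empirical risk minimization over compact families of dynamical systems with zero entropy, relate entropy to mean width, and show by example that positive entropy can destroy consistency. These results are qualitative. Lalley (1999) showed that Gaussian noise can make chaotic orbits unrecoverable.

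The boundary between zero and positive entropy has classical ingredients. Flows on surfaces have zero entropy (Young, 1977). Chaos occurs in a three-variable feedback loop (Gedeon, 1998), in the Rössler system, whose graph is two adjacent 2-cycles (Zgliczyński, 1997), and in periodically forced oscillators. Our main contribution is the rates on the zero-entropy side.

Zhu and Mirzaei (2020) bound covering numbers of ODE solutions on a fixed interval. Schötz (2024) estimates nonparametric vector fields, and Pan and Bölcskei (2026) give identifiability bounds for Lipschitz ODEs. Shumaylov et al. (2025) show that chaos helps to identify a field from an exact trajectory. We know of no earlier long-horizon rates that are determined by the graph.

## 3 Trajectory Matching over Long Horizons

Let $G$ be a directed graph on $\{1,\dots,d\}$. Every process may depend on itself, and we do not count this as an edge. Write $|\cdot|$ for the maximum norm.

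**Definition 1** (Trajectory class). *Fix $L>0$. Let $\mathcal F(G)$ consist of the $L$-Lipschitz fields on $[-1,1]^d$ with $|f|\le L$ in which $f_j$ depends only on $x_j$ and its parents. Let $\mathcal C(G)$ consist of all solutions $x:[0,T]\to[-1,1]^d$ of $\dot x=f(x)$ with $f\in\mathcal F(G)$.*

The set $\mathcal C(G)$ is compact. Trajectories of tanh networks in $\mathcal F(G)$ are dense in it: shrink the field and trajectory slightly, mollify, and approximate each $f_j$ in $C^1$ (Hornik, 1991). Restricting to networks of arbitrary width therefore leaves the two quantities below unchanged.

**Assumption 1** (Observations). *The times $0=t_0<t_1<\dots<t_n=T$ have gaps in $[\Delta_-,\Delta_+]$. We observe $Y_i=x^*(t_i)+e_i$, where $x^*\in\mathcal C(G)$ and $(e_1,\dots,e_n)$ is centred Gaussian with covariance eigenvalues in $[\sigma_-^2,\sigma_+^2]$. These four constants are positive and fixed.*

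Thus sampling may be irregular, noise may be correlated, and $n\asymp T$. Put $\langle x,x'\rangle_n=n^{-1}\sum_i x(t_i)\cdot x'(t_i)$, with norm $\|\cdot\|_n$. The minimax risk and the generalization gap are

$$\mathcal M(G)=\inf_{\hat x}\sup_{x^*\in\mathcal C(G)}\mathbb E\|\hat x-x^*\|_n^2,\qquad \mathcal W(G)=\mathbb E\sup_{x\in\mathcal C(G)}|\mathcal R_n(x)-\mathbb E\mathcal R_n(x)|.$$

All statements are for large $T$ and are uniform in $x^*$. Constants depend only on $d,L,\Delta_\pm,\sigma_\pm$.

### 3.1 Graphical classification

**Definition 2** (Three types of graph).

- *$G$ is **acyclic** if it has no directed cycle. Its depth $\ell$ is the largest number of edges on a directed path.*
- *$G$ is **chaotic** if it has a directed cycle of length at least three, or two distinct 2-cycles that share a vertex or are joined by a directed path.*
- *Otherwise $G$ is **oscillatory**. Its reach $k\ge2$ is the largest number of vertices on a directed path starting in a 2-cycle.*

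Write $q=\log\log T/\log T$. The first two lemmas limit what a graph can store.

**Lemma 1** (Cascades are slow). *If $G$ is acyclic of depth $\ell$, every coordinate of every $x\in\mathcal C(G)$ has total variation at most $CT^{1-2^{-\ell}}$.*

**Lemma 2** (Oscillators repeat themselves). *If $G$ is oscillatory with reach $k$, then $\mathcal C(G)$ is covered by $\exp(CTq^{1/k})$ uniform balls of radius $C/\log T$. If $d=2$, then $\exp(CTq)$ balls suffice.*

For the converse, call a subset of $\mathcal C(G)$ an *$(r,\rho)$-code* if it has at least $e^{c\rho n}$ elements, with pairwise $\|\cdot\|_n$-distances in $[cr,Cr]$.

**Lemma 3** (Storage).

*(a) If $G$ contains a directed path with $\ell\ge0$ edges and $w=T^{-2^{-\ell}}$, there are a $(w^{1/3},w^{2/3})$-code and a $(1,w)$-code.*

*(b) If $G$ contains a 2-cycle, there is a $(q^{1/2},q)$-code.*

*(c) If $G$ is chaotic, there is a $(1,1)$-code.*

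The Appendix contains the proofs.

### 3.2 Finite-sample rates

**Theorem 1** (Trichotomy). *Under Assumption 1 the following hold.*

*(i) If $G$ is acyclic of depth $\ell$, then*
$$\mathcal M(G)\asymp T^{-\frac23 2^{-\ell}},\qquad \mathcal W(G)\asymp T^{-\frac12 2^{-\ell}}.$$

*(ii) If $G$ is oscillatory with reach $k$, then*
$$q\lesssim\mathcal M(G)\lesssim q^{1/k},\qquad q\lesssim\mathcal W(G)\lesssim q^{1/(2k)}.$$
*For $d=2$ we have $\mathcal M(G)\asymp q$.*

*(iii) If $G$ is chaotic, then $\mathcal M(G)\asymp\mathcal W(G)\asymp1$.*

*A minimizer of $\mathcal R_n$ over $\mathcal C(G)$ attains each upper bound on $\mathcal M(G)$.*

**Remark on the rates.** A process whose parents move at average speed $v$ can move at average speed $\sqrt v$, and no faster. This produces the halving in (i). In a 2-cycle, the radius of a spiral can serve as a tape and the angle as its reader. Neighbouring turns are about $1/T$ apart, so reading a new symbol takes time $\log T$. In a chaotic graph a new symbol can be read in bounded time.

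### 3.3 Consequences for structure learning

Let $s_{ij}(f)$ be the Lipschitz constant of $f_j$ in $x_i$. We use it as a parameterization-free analogue of the first-layer column norm. Let $\hat f$ minimize $\mathcal R_n+\lambda\sum s_{ij}(f)$ over all fields and trajectories of the complete graph. Let $\tilde f$ do the same with the adaptive penalty $\lambda'\sum s_{ij}(f)/s_{ij}(\hat f)^\gamma$, where $\gamma>0$ and $0/0=0$.

**Corollary 1** (Spurious feedback). *Let $d\ge3$, $x^*=0$ and $\lambda,\lambda'\to0$. With probability tending to one, the graphs of $\hat f$ and $\tilde f$ are both chaotic.*

Samples from any stable linear SDE with unit noise, in stationarity, satisfy Assumption 1 with $x^*=0$. Feedback is therefore reported even for three independent Ornstein–Uhlenbeck processes.

## 4 Examples

| Graph | Order of $\mathcal M(G)$ |
|---|---|
| No edges | $T^{-2/3}$ |
| One process with any positive number of root parents | $T^{-1/3}$ |
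| $1\to2\to3$ | $T^{-1/6}$ |
| $1\leftrightarrow2$ | $\log\log T/\log T$ |
| $1\leftrightarrow2\leftrightarrow3$, or $1\to2\to3\to1$ | $1$ |

The Lorenz, Rössler and glycolysis benchmarks of Bellot et al. (2022) all have chaotic graphs. The glycolysis system itself settles on a limit cycle. The classification describes what a graph permits.

## 5 Discussion

Over long horizons, the capacity of a Lipschitz neural ODE is governed by the depth and the feedback pattern of its graph. We close with the limits of this result.

- **The logarithmic exponent.** For oscillatory graphs with $d\ge3$ we prove that the rate is polylogarithmic, but we do not determine the exponent.
- **Fixed networks.** The upper bounds cover every network family contained in $\mathcal F(G)$. The lower bounds are worst-case over unrestricted width, and a particular small network may do better.
- **Penalties.** Corollary 1 concerns global minimizers under functional penalties. It does not describe local optimization of a given parameterization.

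# Appendix

- Section A proves the capacity bounds, Lemmas 1 and 2.
- Section B constructs the codes of Lemma 3.
- Section C proves Theorem 1 and Corollary 1.

We extend fields to $\mathbb R^d$ by projecting onto the cube. If $x$ is a trajectory of $f$, then $ax$ is a trajectory of $af(\cdot/a)$, which has the same graph and Lipschitz constant. Hence $a\,\mathcal C(G)\subset\mathcal C(G)$ for $0<a\le1$.

Rescaling time changes only constants. We may therefore take $L=1$ in Section A. In Section B we may use any cube and any Lipschitz bound independent of $T$.

## A Proofs of the capacity bounds

### A.1 Proof of Lemma 1

Let $V_j=\int_0^T|\dot x_j|$. A process without parents is monotone, so $V_j\le2$.

Otherwise let $u$ collect the parents of $j$, and put $U(u,y)=\int_0^y f_j(u,s)\,ds$. On the cube, $|U|\le1$ and $U$ is 1-Lipschitz in $u$. Hence $\frac{d}{dt}U(u,x_j)\ge\dot x_j^2-|\dot u|$ almost everywhere. Integration and Cauchy–Schwarz give
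$$V_j^2\le T\int_0^T\dot x_j^2\le T\Big(2+\sum_{i\to j}V_i\Big).$$
Induction on depth completes the proof. ∎

### A.2 Proof of Lemma 2

Call a vertex *upstream* if no 2-cycle contains or reaches it. Upstream vertices form an acyclic graph and have only upstream parents. Every outside parent of a 2-cycle is upstream, since otherwise $G$ would be chaotic.

Give the vertices of 2-cycles level 2. Give each remaining non-upstream vertex one more than the largest level of its non-upstream parents. The top level is $k$.

First fix $f$ and freeze the upstream coordinates at constants. Consider orbits of the remaining system on $[0,\tau]$, $\tau\ge3$, with all coordinates in $[-2,2]$. Let $e^{H_i(b)}$ be the largest number of such orbits that are pairwise more than $\epsilon=e^{-b}$ apart in the uniform norm on levels at most $i$. We claim that
$$H_i(b)\le C\big(b+\tau(b/\tau)^{1/i}\big)\qquad(b\ge\log\tau).\tag{2}$$

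For $b\ge\tau$ this follows from Gronwall's inequality by discretizing the initial state. Otherwise put $m=b(\tau/b)^{1/i}$, so that
$$b\le m\le \tau b/m=\tau(b/\tau)^{1/i}.$$
Cut $[0,\tau]$ into at most $\tau/m$ windows with lengths in $[m,2m]$. It suffices to label any finite family of orbits with $\exp(C\tau b/m)$ labels so that orbits sharing a label are within $\epsilon$.

**Step 1: itineraries in the plane.** The frozen 2-cycles are independent planar systems, so consider one. This step adapts the linear growth of itineraries familiar from interval exchanges (Keane, 1975).

Put $s=e^{-10m}$ and $\eta=s^2/8$. Take a square grid of mesh $\eta$ whose vertices avoid the given orbits. Call a grid segment *active* if it meets $[-2,2]^2$ and the normal component of $f$ has modulus at least $s/2$ all along it. There are $E\le C\eta^{-2}$ active segments.

The *word* of an orbit lists the active segments it crosses. Velocities are 1-Lipschitz in time, so no segment is crossed twice within time $s/2$. Words therefore have length at most $E(1+2\tau/s)\le e^{Cm}$.

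We show that at most $9Ep$ words have length $p\ge1$. Choose one orbit for each such word, $N$ in all. By forward and backward uniqueness, their $h$-th crossing points are distinct for each $h$. Call two orbits *neighbours at step $h$* if these points are consecutive on one segment. There are at least $N-E$ neighbouring pairs at step 1.

The arcs from crossing $h$ to crossing $h+1$ have simple, disjoint interiors that avoid the active segments. Trim the segments near grid vertices and enclose them in disjoint thin flow boxes. Inside each box, join the incoming arcs to one new vertex and the outgoing arcs to another. This gives a plane bipartite multigraph with at most $2E$ vertices.

In a connected component with $V\ge2$ vertices, Euler's formula gives $\sum_{\text{faces}}(\deg-2)=2V-4$. Since $\deg\le2(\deg-2)$ when $\deg\ge4$, at most $8E$ corners in total belong to faces of degree above two.

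Neighbours at step $h$ determine a corner. If its face has degree two, they remain neighbours at step $h+1$, unless they become the first and last orbit on a segment. So at most $9E$ pairs separate at each step. The words are distinct, so every initial pair must separate. Thus $N-E\le9E(p-1)$, as required. Summing over $p$, there are at most $e^{Cm}$ words.

**Step 2: timing in the plane.** Fix a reference orbit $\bar x$ for each word, extended to all real times. Let $x$ have the same word, and consider one window.

Suppose $x$ makes its $h$-th crossing in this window, at time $t$. Let $\bar t$ be the time of the $h$-th crossing of $\bar x$. Throughout the window, $x$ is within $\eta e^{2m}$ of $\bar x(\cdot+\bar t-t)$. Record $\bar t-t$ to precision $\epsilon/10$.

Suppose $x$ makes no crossing. Then its speed stays below $s$ in the window. Otherwise some coordinate would have speed at least $3s/4$ for time $s/4$, and would cross an active segment. So $x$ moves by at most $2ms$. Record its initial position to precision $\epsilon/10$.

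Each window has at most $e^{Cb}$ possible records. Orbits with the same word and records are within $\epsilon$. Hence $H_2(b)\le C(m+\tau b/m)$, which proves (2) for $i=2$.

**Step 3: higher levels.** Label an orbit by a nearby element $\bar u$ of an $e^{-10m}$-net for the levels below $i$. Consider a coordinate $y=x_j$ of level $i$ on one window. Let $\bar y$ solve $\dot{\bar y}=f_j(\bar u,\bar y)$ from the same initial value. Then $|y-\bar y|\le e^{-8m}\le\epsilon/4$.

Solutions of this scalar equation are totally ordered and 1-Lipschitz. Two of them whose integrals differ by at most $c\epsilon^2$ are therefore within $\epsilon/4$. Recording the integral to this precision needs at most $e^{Cb}$ labels. Thus
$$H_i(b)\le H_{i-1}(10m)+C\tau b/m.$$
Since $(m/\tau)^{1/(i-1)}=(b/\tau)^{1/i}$, induction proves (2).

**Step 4: unknown fields.** We describe $x\in\mathcal C(G)$ by dictionaries and pointers, in the manner of Ziv and Lempel (1978). Put $\alpha=2^{-d}$. By Lemma 1, $[0,T]$ splits into $O(T^{1-\alpha/2})$ epochs on which the upstream coordinates vary by at most $T^{-\alpha/2}$.

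Divide $[0,T]$ into equal blocks of length $\tau\in[\frac\alpha8\log T,\frac\alpha4\log T]$. On a block inside an epoch, $x$ is within $T^{-\alpha/4}$ of an orbit of that epoch's frozen system. By (2) with $b=\log\tau$, each such piece is within $C/\tau$ of an entry in a dictionary of size $\exp(C\tau q^{1/k})=T^{o(1)}$. We may take its entries from a fixed $1/\tau$-net of the bounded 1-Lipschitz curves on $[0,\tau]$. This net has logarithmic size $O(\tau^3)$.

Specifying the dictionaries, the blocks containing epoch boundaries, and the curves on those blocks costs $T^{1-\alpha/2+o(1)}$ bits. The pointers cost $CTq^{1/k}$ bits. This proves the first claim.

If $d=2$, nothing needs to be frozen. Take $\tau\sim c\log^2T/\log\log T$ with $c$ small. By (2), one dictionary of size $T^{1/2}$ suffices. The pointers cost $O((T/\tau)\log T)=O(Tq)$ bits. ∎

## B Proof of Lemma 3

Unused coordinates are set to zero. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals 1 on $[1/2,\infty)$.

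### B.1 An escapement

The following device lets a very weak signal decide when a large motion takes place.

**Lemma 4.** *Let $0<4\mu\le w\le\epsilon/10$, and put*
$$\Gamma(z)=\min\{w,\operatorname{dist}(z,\epsilon\mathbb Z)\},\qquad \tau=\epsilon/w+2\log(4w/\mu)+6.$$
*For each $\zeta(0)\in\{0\}\cup[\epsilon/4,\epsilon]$ there is a smooth $\xi$ supported in $(0,\tau)$, with $\|\xi\|_{C^r}\le C_r\mu$ for all $r$, such that the solution of*
$$\dot\zeta=\Gamma(\zeta-\xi(t))\tag{3}$$
*satisfies $\zeta(\tau)=\epsilon$. Whenever $\xi\ne0$, the solution is within $C\mu$ of $\epsilon\mathbb Z$.*

*Proof.* Fix a smooth $0\le\psi\le1$, supported in $(0,3)$ and equal to 1 on $[1,2]$. A *kick* of size $a\in[0,\mu]$ is a time translate of $\xi=-a\psi$.

Suppose a kick starts with $\zeta\in[g-\mu/4,g]$, where $g\in\epsilon\mathbb Z$. During it, $\zeta$ is nondecreasing, stays below $g+3w$, and stays within $C\mu$ of $g$ by Gronwall's inequality. Size 0 leaves $\zeta\le g$. Size $\mu$ leaves $\zeta\ge g+\mu/2$, because on the plateau of $\psi$ the speed is at least $3\mu/4$ until that level is reached. By continuity, some size leaves $\zeta$ exactly at $g$.

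If $\zeta(0)=0$, begin with a kick of size $\mu$. In either case, free motion brings $\zeta$ into $[\epsilon-\mu/4,\epsilon]$ by time $\tau-3$. A last kick puts it exactly at $\epsilon$. ∎

We call the control from $0$ to $\epsilon$ a *step*. From now on $\mu=T^{-2}$.

### B.2 Directed paths

For some $w\asymp T^{-2^{-\ell}}$ and each $\epsilon\in\{w^{1/3},1/4\}$, we construct trajectories indexed by binary strings. Each bit has its own time slot, of length $\asymp\epsilon/w$, and there are $\asymp Tw/\epsilon$ disjoint slots. Changing a bit changes the trajectory only in its slot. The change is at most $C\epsilon$, and is at least $c\epsilon$ on the middle third.

The Gilbert–Varshamov bound then selects exponentially many strings that differ pairwise in a fixed fraction of places. They form an $(\epsilon,w/\epsilon)$-code, which proves (a).

An increasing curve with $|\ddot x|\le C\dot x$ solves a scalar ODE with Lipschitz constant $C$. So for $\ell=0$ we may add disjoint translates of $c\epsilon\psi(t/(\epsilon T))$ to the curve $t/T$. Now let $\ell\ge1$, and number the path $0\to1\to\dots\to\ell$.

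**Carriers.** Fix a smooth 1-periodic $\phi:\mathbb R\to[0,3]$ supported in $(1/4,1)+\mathbb Z$. In each period it rises once through $[1/2,5/2]$ with slope $10$, and falls once through that interval with slope $-10$.

Put $c_0(t)=3t/T$ and $v_0=3/T$. For $1\le j\le\ell$ define
$$K_j=\lfloor v_{j-1}^{-1/2}\rfloor,\qquad v_j=10K_jv_{j-1},\qquad \Phi_j(u)=\phi(K_ju)\mathbf 1_{[1,2]}(u).$$
Then $v_j\asymp T^{-2^{-j}}$. For $1\le j<\ell$, with $u$ denoting the parent, set
$$f_j(u,y)=v_{j-1}\Phi_j'(u)+K_j^{-1}\chi(y)\big(\Phi_j(u)-y\big).$$
On bounded sets these fields are bounded and Lipschitz uniformly in $T$.

Suppose $c_{j-1}$ visits $[1,2]$ only in complete crossings at velocity $\pm v_{j-1}$. Define $c_j=\Phi_j(c_{j-1})$ during upward crossings, $c_j=-\Phi_j(c_{j-1})$ during downward crossings, and $c_j=0$ otherwise. Then $\dot c_j=f_j(c_{j-1},c_j)$ and $|\dot c_j|\le Cv_j$. Moreover $c_j$ has the same crossing property with velocity $\pm v_j$. It makes $K_1\cdots K_j\asymp Tv_j$ upward crossings, each inside an upward crossing of $c_{j-1}$.

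**Transmitting a signal.** During an upward crossing of $c_j$, the field $f_j$ is affine near $(c_{j-1},c_j)$. Perturbations with $|\xi_{j-1}|\le1/(20K_j)$ and $|\xi_j|\le1/2$ obey exactly
$$\dot\xi_j=10\,\xi_{j-1}-\xi_j/K_j.$$

Let $\xi=\xi_{\ell-1}$ be any smooth function supported in the upward crossings of $c_{\ell-1}$, with $\|\xi\|_{C^{\ell+1}}\le C\mu$. Solve these relations successively for $\xi_{\ell-2},\dots,\xi_0$. Supports do not grow, and $\|\xi_0\|_{C^2}\le C\mu$. Hence $x_0=c_0+\xi_0$ satisfies $|\ddot x_0|\le C\dot x_0$. A choice of $f_0$ alone therefore realizes $x_{\ell-1}=c_{\ell-1}+\xi$.

**The last process.** Put $v=v_{\ell-1}$ and $w=20K_\ell v$. Take $\Gamma,\tau$ from Lemma 4, so that $\epsilon/w\le\tau\le2\epsilon/w$. Let $\Gamma_0(z)$ be $\epsilon/2-z$ clipped to $[-w,w]$. With $z=y-u$, define
$$f_\ell(u,y)=v+\Gamma_0(z)+\chi(\Phi_\ell(u))\,\chi(2-|z|)\,\big(\Gamma(z)-\Gamma_0(z)\big).$$
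This is uniformly Lipschitz because $K_\ell w\le20$. Start at $z=0$. Since $|v-\dot u|\le Cv<w$, the region $|z|\le2$ is invariant.

Each upward crossing of $c_{\ell-1}$ contains $K_\ell$ periods of $\Phi_\ell$, each lasting $20/w$. Begin each period with $\xi=0$. During its first quarter $\dot z=\Gamma_0(z)$, which brings $z$ into $[\epsilon/4,\epsilon]$. Every convex combination of $\Gamma$ and $\Gamma_0$ preserves this interval.

Later in the period, $\Phi_\ell(c_{\ell-1})\ge1$ on an interval of length at least $4/w$. There $\zeta=y-c_{\ell-1}$ obeys (3), as long as $|z|\le3/2$. Use Lemma 4 to bring $\zeta$ to $\epsilon$, and then lay out $\lfloor1/(2\epsilon)\rfloor$ slots of length $3\tau$. In each slot perform a step in either the first or the last third, according to the bit. This fits within time $4/w$ and keeps $\zeta\le3/4$.

The two choices end the slot in exactly the same state. Their last coordinates differ by at most $\epsilon$, with equality on the middle third. Their other coordinates differ by $O(\mu)$. The number of slots is $\asymp TvK_\ell/\epsilon\asymp Tw/\epsilon$, as required. ∎

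### B.3 One 2-cycle

Apply Lemma 4 with $\epsilon=2\pi$ and $w=1/\log\log T$, so that $\tau\asymp\log T$. In polar coordinates on $1\le r\le2$, consider
$$\dot r=1/T,\qquad \dot\theta=\Gamma\big(\theta-\xi(T(r-1))\big),\qquad r(0)=1,\quad\theta(0)=0.$$
Since $|\dot\xi|\le CT^{-2}$, this field is uniformly Lipschitz, and it extends to a square.

Lay out $S\asymp T/\tau$ slots of length $2\tau$. In each, perform one step after a delay $2\pi h/w$, where $0\le h<Q=\lfloor\tau w/(2\pi)\rfloor$.

During a step, $\theta$ crosses $[w,2\pi-w]$ modulo $2\pi$ at speed $w$. Away from that passage, its distance to $2\pi\mathbb Z$ decays exponentially down to $O(\mu)$. Any two delays therefore give a sum of squared differences of at most $C/w$ over the sampling times in the slot.

Different delays give at least $c/w$. Indeed, while the earlier angle is in $[\pi/2,3\pi/2]$, the later one is at most $w$.

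Greedy selection gives $Q^{S/2}2^{-S}$ delay sequences that differ pairwise in at least half the slots. Squared distances are $\asymp1/(w\tau)\asymp q$. The logarithm of the number of sequences is $\asymp S\log Q\asymp nq$. This proves (b). ∎

### B.4 Chaotic graphs

A lagged copy of a variable lets a short pulse apply a non-monotone map to it. Choose a smooth $\Psi:\mathbb R\to[1,6]$ with $\Psi(2)=\Psi(4)=1$ and $\Psi(3)=\Psi(5)=6$. Choose a bounded Lipschitz $g\ge1$ with $g(y)=10\Psi(y)-y$ on $[1,6]$.

Let $\Lambda$ be large and $\delta=\Lambda^{-2}$. The lagged copy $\tilde y=z_p$ is defined by
$$z_0=y,\qquad \dot z_i=\Lambda(z_{i-1}-z_i)\quad(1\le i\le p).$$
Let $\kappa\ge0$ be smooth, supported in $(\delta/3,2\delta/3)$, with integral 1. Let $0\le\beta\le1$ be smooth, supported in $(0,\delta)$, and equal to 1 on the support of $\kappa$. Choose $\nu$ so that the oscillator $\dot u=y,\ \dot y=-u-\nu y$ contracts by a factor of 10 per turn. A chaotic graph supports one of the following systems.

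1. *A cycle of length $p+2\ge3$.* Take
$$\dot u=\tilde y+\beta(u)\chi(\tilde y)\big(1/g(\tilde y)-\tilde y\big),\qquad \dot y=-u-\nu y+\kappa(u)\chi(y).$$
2. *Two 2-cycles sharing a vertex.* Take $p=1$ and
$$\dot u=y,\qquad \dot y=-u-\nu y+\kappa(u)\chi(y)\,y\,g(\tilde y).$$
3. *Two disjoint 2-cycles joined by a path.* Run a harmonic oscillator on the first and stable linear filters along a shortest connecting path. Initialize them so that the second cycle receives $\cos t$. On that cycle take $p=1$ and
$$\dot y=-\tfrac{\log10}{2\pi}\,y+\kappa_1(\cos t)\,g(\tilde y).$$
Here $\kappa_1\ge0$ is smooth, vanishes below $\cos\delta$, and satisfies $\int_{-\pi}^{\pi}\kappa_1(\cos t)\,dt=1$.

Let $\mathcal S$ be the set of states at the start of a pulse with all $|z_i-y|\le\Lambda^{-1/2}$. A pulse starts when $u=0$ and $y>0$ in cases 1 and 2, and when $t\equiv-\delta \pmod{2\pi}$ in case 3. Start in $\mathcal S$ with $y=y_0\in[2,5]$. The following estimates are uniform as $\Lambda\to\infty$.

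In cases 1 and 2, the strip $0\le u\le\delta$ is crossed with $\dot u\ge c$ and $dy/du=\kappa(u)g(\tilde y)+O(1)$. In all three cases, therefore, the pulse lasts $O(\delta)$ and the filters move by $O(1/\Lambda)$. At its end, $y=y_0+g(y_0)+o(1)$.

The equations are then linear. At time $t$ after the pulse, variation of constants gives $|z_i-y|\le C(e^{-\Lambda t/2}+1/\Lambda)$. In cases 1 and 2, Gronwall's inequality shows that $(u,y)$ follows the damped oscillator to within $o(1)$. It moves away from the strip because $y,\tilde y>0$, and no pulse occurs at the half-turn because there $y,\tilde y<0$.

In every case the orbit returns transversally to $\mathcal S$ after a time in $[1,C]$, with
$$y=\Psi(y_0)+o(1).$$

Fix a large $\Lambda$. We use the stretching argument for topological horseshoes (Kennedy and Yorke, 2001). The return map is continuous. Any arc in $\mathcal S$ along which $y$ runs from 2 to 5 has subarcs in $\{2\le y\le3\}$ and in $\{4\le y\le5\}$ whose images are again such arcs. By compactness, every infinite sequence of these two intervals is realized by an orbit in a fixed bounded set.

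By transversality, two such orbits that stay sufficiently close have matching returns, and hence the same symbols. We obtain $e^{cn}$ orbits separated by a constant in the uniform norm on $[0,T]$. By Gronwall's inequality, any two differ by at least a constant $3\epsilon_1$ at some sampling time.

An orbit within $\|\cdot\|_n$-distance $r$ of a given one differs from it by more than $\epsilon_1$ at no more than $nr^2/\epsilon_1^2$ sampling times. It is determined within our family by those times and by its values there to precision $\epsilon_1$. So there are at most $\exp(Cnr^2\log(1/r))$ such orbits. For a small constant $r$, greedy selection gives a $(1,1)$-code. ∎

## C Proofs of the statistical results

### C.1 Proof of Theorem 1

We have
$$\mathcal R_n(x)-\mathbb E\mathcal R_n(x)=\big(\|e\|_n^2-\mathbb E\|e\|_n^2\big)-2\langle e,x-x^*\rangle_n.\tag{4}$$
The first term is $O(n^{-1/2})$ in $L^2$ and does not depend on $x$. The variance of $\langle e,x-x'\rangle_n$ is $\asymp\|x-x'\|_n^2/n$.

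**Lower bounds.** Given an $(r,\rho)$-code, (4) and Sudakov's inequality give
$$\mathcal W(G)\ge\mathbb E\sup_{x,x'}\langle e,x-x'\rangle_n\gtrsim r\sqrt\rho.$$
Suppose also that $r^2\asymp\rho$ and $n\rho\to\infty$. Multiply the code by a small constant $a$. Pairwise Kullback–Leibler divergences are then at most $Ca^2n\rho$, which is less than a quarter of the logarithm of the code's size. Fano's inequality gives $\mathcal M(G)\gtrsim\rho$. Lemma 3 now yields all the lower bounds.

**Upper bounds.** The least-squares solution $\hat x$ satisfies
$$\|\hat x-x^*\|_n^2\le2\langle e,\hat x-x^*\rangle_n.\tag{5}$$

For (i) we use the standard bounded-variation argument (see Mammen and van de Geer, 1997). Monotone functions into $[0,1]$ have $L^2$ metric entropy at most $C/\epsilon$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). By Lemma 1, $\mathcal C(G)$ therefore has $\|\cdot\|_n$-entropy at most $Cnw/\epsilon$, where $w=T^{-2^{-\ell}}$. Dudley's bound gives
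$$\mathbb E\sup_{\|x-x^*\|_n\le r}\langle e,x-x^*\rangle_n^2\le Cwr.$$
Taking $r$ constant shows that $\mathcal W(G)\lesssim\sqrt w$. With (5) and Markov's inequality, we also get
$$\mathbb P(r/2<\|\hat x-x^*\|_n\le r)\le Cw/r^3.$$
Summing over dyadic $r\ge w^{1/3}$ gives $\mathbb E\|\hat x-x^*\|_n^2\lesssim w^{2/3}$.

For (ii), take the net of Lemma 2, with radius $\epsilon$ and size at most $e^H$. Let $Z$ be the maximum of $|\langle e,x-x^*\rangle_n|/\|x-x^*\|_n$ over the net, so that $\mathbb EZ^2\le CH/n$. Every $x\in\mathcal C(G)$ satisfies
$$|\langle e,x-x^*\rangle_n|\le Z\big(\|x-x^*\|_n+C\epsilon\big)+C\epsilon\|e\|_n.$$
Hence $\mathcal W(G)\lesssim\sqrt{H/n}+\epsilon$, and (5) gives $\mathbb E\|\hat x-x^*\|_n^2\lesssim H/n+\epsilon$.

In (iii), the upper bounds follow from boundedness. ∎

### C.2 Proof of Corollary 1

Here $\mathcal R_n(x)-\mathcal R_n(0)=\|x\|_n^2-2\langle e,x\rangle_n$. By Gaussian concentration, the supremum of $\langle e,x\rangle_n$ over any set of curves in the cube is within $o_P(1)$ of its mean.

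By Lemma 3(c) and Sudakov's inequality, there is $c_0\in(0,1)$ with the following property. With probability tending to one, every chaotic graph $G'$ has a trajectory with $\langle e,x\rangle_n\ge c_0$. Multiplying it by $c_0/d$ gives a trajectory in $\mathcal C(G')$ that improves on $\mathcal R_n(0)$ by at least $c_1=c_0^2/d$.

Call an edge *strong* if $s_{ij}(f)\ge\delta$. Suppose the strong edges of $f$ form a non-chaotic graph $G''$. Setting the inputs along its other edges to zero changes $f$ by at most $d\delta$ and gives a field in $\mathcal F(G'')$.

Split the sample into blocks of $n_0$ observations. For small $\delta$, on each block a trajectory of $f$ is within $C_{n_0}\delta$ of twice a trajectory with graph $G''$. The bounds of Section C.1, applied on each block, give
$$\mathbb E\sup\langle e,x\rangle_n\le\omega(n_0)+C_{n_0}\delta+o(1),\qquad \omega(n_0)\to0\ \text{ as }n_0\to\infty,$$
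where the supremum runs over all such fields and their trajectories. Choose $n_0$ large and then $\delta$ small. With probability tending to one, none of these trajectories improves on $\mathcal R_n(0)$ by more than $c_1/2$.

The first penalty is uniformly $o(1)$, so the strong edges of $\hat f$ form a chaotic graph $G'$. The adaptive weights on those edges are at most $\delta^{-\gamma}$. The penalties sum over edges, that is, over $i\ne j$, so the adaptive penalty is uniformly $o(1)$ on $\mathcal F(G')$. The same comparison shows that the strong edges of $\tilde f$ form a chaotic graph. Any graph containing a chaotic graph is chaotic. ∎
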